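\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sD}{\mathsf{D}}

\begin{document}
\title{Quantized Hierarchical Federated Learning with Non-IID Data and Unequal Devices: Minimax Rates and System Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical federated learning (FL), clients reach a cloud server through edge servers, and both uplinks are quantized. The convergence theorem of Liu, Zhang, Song and Letaief for this architecture requires IID data and multiplies the gradient variance by $(1+q_1)(1+q_2)$, where $q_1,q_2$ are the variance parameters of the quantizers. This paper determines the best achievable rate for smooth non-convex losses on non-IID data. Every client may have its own weight and noise level, and every link its own quantizer. We give an algorithm that uses the same computation and communication as theirs and has no quantization factor in its leading term. Under their assumptions, its bound is never worse than theirs by more than a universal constant. We also prove a lower bound for all randomized algorithms, valid when no edge server holds more than two thirds of the weight and training is not too short. The bounds match up to a polylogarithmic factor that does not depend on the horizon. For identical devices and moderately large edges, they match up to a constant. The rate yields rules for edge-client association, bandwidth allocation and the aggregation intervals.
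\end{abstract}

\section{Introduction}
Federated learning (FL) trains a model on data that remain with their owners, and communication is often its main cost. Two remedies are common. Edge servers aggregate the updates of nearby clients, so that the cloud is contacted less often, and quantization shortens each upload.

Liu, Zhang, Song and Letaief \cite{liu} combined the two in Hier-Local-QSGD. In that algorithm, $n$ clients upload to $s$ edge servers every $\tau_1$ steps, and the edge servers upload to the cloud every $\tau=\tau_1\tau_2$ steps. Suppose that the loss is $L$-smooth with initial gap $\Delta$, and that the data are IID with gradient variance $\sigma^2$. Their Theorem~1 states that after $K$ cloud rounds with step size $\eta$,
\begin{equation}\label{eq:old}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x_k)\|^2\le
\frac{2\Delta}{\eta K\tau}
+\frac{L^2\eta^2\sigma^2}{2}\Big[\frac{s(1+q_1)}{n}\tau_1(\tau_2-1)+\tau_1-1\Big]
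+\frac{L\eta(1+q_1)(1+q_2)\sigma^2}{n},
\end{equation}
under a condition that implies $L\eta(1+q_2)(\tau+q_1\tau_1/n)\le1$.

For every $\eta$, the right side of \eqref{eq:old} is at least $\sqrt{(1+q_1)(1+q_2)L\Delta\sigma^2/(nK\tau)}$. The two quantizers therefore multiply the number of samples required. The bound also excludes non-IID data and unequal links, and \cite{liu} lists non-IID data, its effect on edge-client association, and heterogeneous clients as open directions. This paper treats these questions together by identifying the minimax rate of the architecture.

\subsection{Related Works}
Azimi-Abarghouyi and Fischione \cite{multi} extended \eqref{eq:old} to any number of layers, still with IID data and with the product of all factors $1+q$. Azimi-Abarghouyi and Fodor \cite{qhet} studied quantized hierarchical FL on non-IID data, with an error term that grows with the heterogeneity. MTGC \cite{mtgc} removes such a term by gradient correction, but does not quantize.

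More is known for a single server. NEOLITHIC \cite{neo} confines the quantizer to a term of order $(1+q)L\Delta/K$, up to logarithms. This is optimal when the quantizers may share their randomness. With independent quantizers, MARINA \cite{marina} and DASHA \cite{dasha} reduce $q$ to $q/\sqrt n$, but their stochastic versions require smoothness of the sampled gradients. Further methods for non-IID data use controlled averaging \cite{scallion}, bidirectional compression \cite{begunov}, or momentum with periodic full-precision rounds \cite{double}. Shadowheart SGD \cite{shadow} is the closest result for unequal devices. It assumes IID data and is optimal among methods that query only at points computed by the server. For identical devices, it already exhibits the single-server form of the first two noise terms in \eqref{eq:N} below. None of these single-server results covers two quantized hops.

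We use several known ideas. Averaging repeated quantizations comes from \cite{shadow}, and quantizing successive residuals from \cite{neo}. Gradient differences on several time scales appear in nested variance reduction \cite{snvrg}. Our hard instance is a chain with a bounded radial map, as in \cite{carmon,arjevani}, whose stages alternate between two parties, as in \cite{shamir}. Spreading each hidden direction over many individually smooth components behind a smooth gate is the dense weak hiding of Peng, Tang and Jia \cite{peng}. We use a Gaussian version of it.

\subsection{Contributions}
\begin{itemize}
\item We propose Hier-Multiscale-QSGD, which uses the same numbers of gradients and uploads as Hier-Local-QSGD and the same quantizers. Theorem~\ref{thm:up} removes $(1+q_1)(1+q_2)$ from the leading term of \eqref{eq:old}. It covers non-IID data without a uniform bound on gradient dissimilarity, and it allows unequal devices.
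\item Theorem~\ref{thm:low} gives a nearly matching lower bound on non-IID data for all randomized algorithms, including those with local steps.
\item The rate shows that non-IID data cost a weighted Euclidean norm of the quantization levels of all links. It also contains a term of order $K^{-3/4}$ that is present only when both hops are quantized.
\end{itemize}

Section~\ref{sec:sys} describes the system and the algorithm. Section~\ref{sec:conv} states and proves the main results, with the proofs of the lemmas in the appendix. Section~\ref{sec:int} selects the aggregation intervals. We write $\lesssim$ and $\gtrsim$ for inequalities up to universal constants.

\section{System Description}\label{sec:sys}
\subsection{FL Problem}
Client $i\in[n]$ has a loss $f_i:\R^d\to\R$ and a weight $w_i>0$, with $\sum_iw_i=1$. The objective is $f=\sum_iw_if_i$. The nonempty client sets $\cC^1,\dots,\cC^s$ of the edge servers partition $[n]$, and $\ell(i)$ is the server of client $i$. Table~\ref{tab} collects the notation.

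We call the system \emph{uniform} if $w_i=1/n$, $\sigma_i=\sigma$, $q_{1,i}=q_1$ and $q_{2,\ell}=q_2$ for all $i,\ell$. The edges of a uniform system may have different sizes. This is the system of \eqref{eq:old}.

\begin{table}[h]
\centering
\caption{Key Notations}\label{tab}
\begin{tabular}{|l|l|}
\hline
$K$, $\tau_1$, $\tau_2$, $\tau=\tau_1\tau_2$ & number of cloud rounds and aggregation intervals\\\hline
$w(U)=\sum_{i\in U}w_i$, \ $p_\ell=w(\cC^\ell)$ & weight of a set of clients and of an edge\\\hline
$\sigma_i^2$ & gradient variance of client $i$\\\hline
$q_{1,i}$, \ $q_{2,\ell}$ & quantizer parameters of client $i$ and edge server $\ell$\\\hline
$a_i=q_{1,i}/\tau_2$, \ $b_\ell=q_{2,\ell}$ & \emph{load} of a link: its parameter divided by its uploads per cloud round\\\hline
$\Lambda=\log_2(2/\min_iw_i)$ & logarithmic factor, equal to $\log_2(2n)$ for equal weights\\\hline
\end{tabular}
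\end{table}

\subsection{Hierarchical Algorithms}
A \emph{hierarchical algorithm} runs for $K$ cloud rounds, each made of $\tau_2$ edge rounds. In an edge round, every client obtains $\tau_1$ stochastic gradients of its loss at adaptively chosen points and then uploads one vector through its quantizer. At the end of a cloud round, every edge server uploads one vector through its quantizer. A sender sees the output of its own quantizer.

After receiving uploads, a server may send anything to the nodes below it. As in \cite{liu}, downlinks are not quantized. The nodes may use shared randomness, unlimited memory and arbitrary measurable rules. At the end, the cloud outputs a point $\hat x$. Hier-Local-QSGD belongs to this class.

\subsection{Training Algorithm}
Hier-Multiscale-QSGD has an integer parameter $h\ge1$, an integer $j_i\ge0$ for each client, and a step size $\gamma$. An \emph{epoch} consists of $H=21h$ cloud rounds. During epoch $r$, all gradients are evaluated at the cloud model $z_r$. The cloud model after $k$ rounds is thus $x_k=z_{\lfloor k/H\rfloor+1}$. The algorithm has two modules.

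\subsubsection{Differences on Several Time Scales}
Sequences of gradients and messages are indexed by epochs and set to zero at indices $r\le0$. For a \emph{level} $j\ge0$, let $I_j(r)$ be the $2^j$ consecutive integers that end at $2^j(\lfloor r/2^j\rfloor-2)$. Define
\[
(\sA_jv)_r=2^{-j}\sum_{u\in I_j(r)}v_u,\qquad \sD_j=\sA_j-\sA_{j+1}.
\]
Both $(\sA_jv)_r$ and $(\sD_jv)_r$ vanish for $r<3\cdot2^j$, and both depend on $r$ only through $\lfloor r/2^j\rfloor$. They use only entries with index at most $r-2^{j+1}$. Moreover,
\begin{equation}\label{eq:tele}
\sum_{j\ge j_i}\sD_j=\sA_{j_i}.
\end{equation}
Client $i$ sends the differences of all levels $j\ge j_i$. A difference of a high level may be large, but it is renewed rarely and can therefore be sent accurately.

\subsubsection{Repeated Quantization}
Consider a link with load $a$, that is, $a=a_i$ or $a=b_\ell$. Put
\begin{equation}\label{eq:sched}
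j_*=\lceil\log_2\max\{1,a/h\}\rceil,\quad
c_j=\max\Big\{\frac1{(1+j)^2},\frac1{(1+|j-j_*|)^2},\frac{\mathbf 1\{j\le j_*\}}{1+j_*}\Big\},\quad
N_j=\lceil c_j2^jh\rceil .
\end{equation}
Split the epochs into consecutive blocks of length $2^j$. In each block, the link reserves $3N_j$ cloud rounds for level $j$. Since $\sum_jc_j<5$, we have $\sum_j3N_j2^{-j}\le15h+6\le H$. If the reservations are made in the order $j=0,1,\dots$, each block therefore has enough free rounds, and no round is used twice.

A level-$j$ message $v$ is sent in the reserved rounds of one block. Let $\bar Q$ be the average of all quantizations of a vector that the link can send in $N_j$ cloud rounds. If $a\ge N_j$, the receiver takes $\hat v=\bar Q(v)$. Otherwise it takes $\hat v=v^{(3)}$, where $v^{(0)}=0$ and $v^{(k)}=v^{(k-1)}+\bar Q(v-v^{(k-1)})$.

\begin{algorithm}[h]
Set $z_1=x_0$\;
\For{epoch $r=1,2,\dots$}{
Client $i$ averages its $H\tau$ stochastic gradients at $z_r$ into $v_{i,r}$\;
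It sets $\tilde v_{i,r}=v_{i,r}-g^-_r$, where $g_r^-=g_{r-1}$ is known from the last two models and $g_0=0$\;
The cloud lets $\hat d_{j,r}$ be the sum over edges of the latest completed level-$j$ messages (zero if none)\;
It sets $g_r=\sum_j\hat d_{j,r}+\sum_iw_i(\sA_{j_i}g^-)_r$ and broadcasts $z_{r+1}=z_r-\gamma g_r$\;}
\textbf{Concurrently}, for every level $j$ and every multiple $r\ge3\cdot2^j$ of $2^j$:\\
\Indp
in epochs $(r-2^{j+1},r-2^j]$, each client with $j_i\le j$ sends $(\sD_j\tilde v_i)_r$ to its edge server\;
in epochs $(r-2^j,r]$, each edge server sends the $w_i$-weighted sum of these received messages to the cloud\;
\caption{Hier-Multiscale-QSGD}\label{alg}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
\begin{assumption}[Smoothness]\label{a1}
Every $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$, where $L,\Delta>0$.
\end{assumption}
\begin{assumption}[Gradient noise]\label{a2}
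A stochastic gradient of client $i$ at $x$ has mean $\nabla f_i(x)$ and variance at most $\sigma_i^2$. Each call uses fresh randomness.
\end{assumption}
\begin{assumption}[Quantizers]\label{a3}
A quantizer $Q$ with parameter $q$ satisfies $\E Q(v)=v$ and $\E\|Q(v)-v\|^2\le q\|v\|^2$. Each call uses fresh randomness.
\end{assumption}
\begin{assumption}[Degree of heterogeneity]\label{a4}
For some $\theta\in[0,2]$, every $\nabla f_i-\nabla f$ is $\theta L$-Lipschitz and has norm at most $\theta\sqrt{2L\Delta}$ at $x_0$.
\end{assumption}

A uniform system with $\theta=0$ is the setting of \cite{liu}, whose proof also uses fresh randomness. For $\theta=2$, the Lipschitz condition follows from Assumption~\ref{a1}, and the condition at $x_0$ can always be met by increasing $\Delta$. It holds, for example, if the losses are nonnegative and at most $\Delta$ at $x_0$. Thus $\theta=2$ covers arbitrary non-IID data.

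\textbf{Convergence criterion.} The \emph{error} of an algorithm is $\E\|\nabla f(\hat x)\|^2$. If $\hat x$ is drawn uniformly from $x_0,\dots,x_{K-1}$, the error is the left side of \eqref{eq:old}.

\subsection{Convergence Analysis Challenges}
\begin{enumerate}
\item \emph{Two kinds of signal.} A client's gradient contains a large, slowly varying offset and rapidly varying noise. Direct quantization amplifies the offset, while summing quantized increments accumulates the noise.
\item \emph{Unequal devices.} A common batch length is too short for noisy clients or too long for the others. With non-IID data, one client's gradient cannot replace another's.
\item \emph{Unrestricted algorithms.} A lower bound must allow local work at the clients and the edges, as well as arbitrary encodings.
\end{enumerate}

\subsection{Main Result and Discussions}
Put $P=L\Delta/K$ and $V_i=w_i\sigma_i^2/\tau$, and define
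\[
\Gamma=\Big(\sum_iw_i^2a_i^2+\sum_\ell p_\ell^2b_\ell^2\Big)^{1/2},\qquad
\Gamma_\times=\Big(\sum_iw_i^2a_ib_{\ell(i)}\Big)^{1/2},\qquad
\Gamma_0=\sum_iw_i^2a_i+\sum_\ell p_\ell^2b_\ell+\Gamma_\times .
\]
The noise enters through $\cN(\lambda)=\sum_iw_i\cN_i(\lambda)$, where
\begin{equation}\label{eq:N}
\cN_i(\lambda)=\min\Big\{L\Delta,\ (PV_i)^{1/2}+\big(\lambda P^2(a_i+b_{\ell(i)})V_i\big)^{1/3}+\big(\lambda^2P^3a_ib_{\ell(i)}V_i\big)^{1/4}\Big\}.
\end{equation}
From now on, $\lambda=1$ if the system is uniform and $\lambda=\Lambda$ otherwise.

\begin{theorem}[Convergence of Hier-Multiscale-QSGD]\label{thm:up}
Let Assumptions~\ref{a1}--\ref{a4} hold. Take
\[
h=\Big\lceil2000(1+\Gamma_0)+\theta(\Gamma+\Lambda^{3/2}\Gamma_\times)+\min_i\cN_i(\lambda)/P\Big\rceil .
\]
Let $j_i\ge0$ be the least integer with $t_i:=2^{j_i}h\ge\cN_i(\lambda)/P$. Put $\bar t=\sum_iw_i2^{j_i}$ and $\gamma=c/(L\bar t)$, where $c>0$ is a sufficiently small universal constant. Then, for every $K\ge1$,
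\begin{equation}\label{eq:up}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x_k)\|^2\lesssim
\cN(\lambda)+\frac{L\Delta}{K}\Big[1+\Gamma_0+\theta\big(\Gamma+\Lambda^{3/2}\Gamma_\times\big)\Big].
\end{equation}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:low}
Fix the system parameters. In each case below, there are a dimension $d$ and quantizers such that every hierarchical algorithm has the stated error on some instance satisfying Assumptions~\ref{a1}--\ref{a4}.
\begin{enumerate}
\item[(i)] Let $\theta=2$, $\max_\ell p_\ell\le2/3$ and $K\ge\max_{i,\ell}\{a_i,b_\ell\}$. Then
\begin{equation}\label{eq:low}
\E\|\nabla f(\hat x)\|^2\gtrsim\frac{\cN(1)}{\lambda}+\frac{L\Delta}{K}\Big[1+\frac{\Gamma}{\sqrt\lambda}\Big].
\end{equation}
\item[(ii)] Let $\theta=0$, let the system be uniform, and put $m=\max_\ell|\cC^\ell|$. If $P\le\cN(1)\le\sqrt{P\sigma^2/(m\tau)}$, then $\E\|\nabla f(\hat x)\|^2\gtrsim\cN(1)$.
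\end{enumerate}
\end{theorem}

\begin{remark}[Tightness]
Since $\sum_{i\in\cC^\ell}w_i^2\le p_\ell^2$, we have $\Gamma_\times\le\Gamma$. The Cauchy--Schwarz inequality then gives $\Gamma_0\le3\Gamma$. Also $\cN(\lambda)\le\sqrt\lambda\,\cN(1)$. Hence \eqref{eq:up} and \eqref{eq:low} differ by a factor $O(\Lambda^2)$.

For a uniform system, put $a=q_1/\tau_2$, $V=\sigma^2/(n\tau)$ and $\kappa=\sum_\ell p_\ell^2\ge1/s$. Then $\Gamma^2=a^2/n+\kappa q_2^2\ge2\sqrt{n/s}\,\Gamma_\times^2$. If $n/s\ge\Lambda^6$, the two bounds therefore match up to a constant. Under the conditions of part (i), the minimax error then has the order
\begin{equation}\label{eq:unif}
\min\Big\{L\Delta,\ (PV)^{1/2}+\big(P^2(a+q_2)V\big)^{1/3}+\big(P^3aq_2V\big)^{1/4}\Big\}
+P\Big(1+\frac a{\sqrt n}+\sqrt\kappa\,q_2\Big).
\end{equation}
\end{remark}

\begin{remark}[Comparison with \eqref{eq:old}]
Consider a uniform system with $\theta=0$. Take any $\eta$ admitted in \cite{liu} and put $t=1/(L\eta\tau)$. Then $t\ge(1+q_2)(1+a/n)\ge(1+\Gamma_0)/2$, and $t\ge1$. The weighted AM--GM inequality gives
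\[
\cN(1)\lesssim Pt+\frac Vt\Big(1+\frac at\Big)\Big(1+\frac{q_2}t\Big)\le Pt+\frac{(1+q_1)(1+q_2)V}{t}.
\]
The first and last terms of \eqref{eq:old} are $2Pt$ and $(1+q_1)(1+q_2)V/t$. So \eqref{eq:up} is at most a constant times \eqref{eq:old} for all parameters. For $\sigma>0$ and $K\to\infty$, it is smaller by a factor of order $\sqrt{(1+q_1)(1+q_2)}$.
\end{remark}

\begin{remark}[The two hops interact]
The last noise term in \eqref{eq:unif} vanishes if either hop is unquantized, yet it can dominate. Take balanced edges, $a=q_2=q\ge\sqrt s$, $V/P=q^2/s$ and $K\ge q$. This term is then $Pqs^{-1/4}$, and the other summands are $O(Pqs^{-1/3})$. The rate is thus not a sum of two single-server rates.
\end{remark}

\begin{remark}[Unequal devices]
For equal weights, the leading term of \eqref{eq:up} is $(\frac1n\sum_i\sigma_i)\sqrt{L\Delta/(nK\tau)}$. The extension of \eqref{eq:old} to unequal variances in \cite{liu} has the root mean square of the $\sigma_i$ in place of their mean, which can be $\sqrt n$ times larger. Similarly, a single poor client link of load $a$ adds at most $a/n$ to $\Gamma$.
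\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:up} concerns a new algorithm in the same system, and makes no claim about Hier-Local-QSGD itself. Theorem~\ref{thm:low} is a worst case over the dimension and over the quantizers allowed by Assumption~\ref{a3}. For IID data, it shows optimality only in the range of part (ii), when $\cN(1)$ dominates \eqref{eq:up}.
\end{remark}

\subsection{Examples of System Design Guidelines}
\subsubsection{Association matters through the quantized cloud link}
The bound \eqref{eq:old} does not depend on the sizes of the edges. The optimal non-IID rate \eqref{eq:unif} does, but only through $\sqrt\kappa\,q_2$. The sizes are irrelevant to its order when $q_2=O(1)$. When $\sigma=q_1=0$ and $q_2\ge\sqrt s$, placing half of the clients under one server is worse than a balanced association by a factor of order $\sqrt s$.

\subsubsection{Bandwidth should follow a two-thirds power law}
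Suppose that bandwidth $B_\ell$ gives $q_{2,\ell}\propto1/B_\ell$, as is approximately true for strong random sparsification. For fixed $\sum_\ell B_\ell$, H\"older's inequality shows that $\Gamma$ is smallest when $B_\ell\propto p_\ell^{2/3}$.

\subsection{Proof Outline: Upper Bound}
We use the parameters of Theorem~\ref{thm:up}. Let $R=\lceil K/H\rceil$. For a random sequence $v$, write $\|v\|_R^2=\sum_{r=1}^R\E\|v_r\|^2$ and $(\partial v)_r=v_r-v_{r-1}$. All second moments are finite, by induction on time.

\begin{lemma}[One link]\label{lem:link}
For a link with load $a$, put $A=a/h$ and $\alpha_j=\min\{a/N_j,(a/N_j)^3\}$. A level-$j$ message satisfies $\E\|\hat v-v\|^2\le\alpha_j\E\|v\|^2$. Its error is orthogonal in $L^2$ to the errors of all other messages, and to every vector fixed before its transmission starts. Moreover,
\begin{equation}\label{eq:alpha}
\sum_j\alpha_j\le12A,\qquad
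\sum_j4^j\alpha_j\lesssim A^2,\qquad
\sup_j2^j\alpha_j\lesssim\Lambda A,\qquad
\sum_j2^j\alpha_j\lesssim\Lambda^2A .
\end{equation}
\end{lemma}

\begin{lemma}[Delayed averages]\label{lem:avg}
We have $\|\sA_jv\|_R\le\|v\|_R$ and $\|\sA_jv-v\|_R\le4\cdot2^j\|\partial v\|_R$. Consequently,
$\|\sD_jv\|_R\le\min\{2\|v\|_R,\ 12\cdot2^j\|\partial v\|_R\}$.
\end{lemma}

\begin{lemma}[Gradient error]\label{lem:err}
Let $\cE=\sum_{r=1}^R\E\|g_r-\nabla f(z_r)\|^2$ and $\cM=\sum_{r=1}^R\E\|z_{r+1}-z_r\|^2$. For a universal constant $C$ that does not depend on $\gamma$,
\[
\cE\le C\big(\bar tL\Delta+\bar t^{\,2}L^2\cM+R\,\cN(\lambda)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Take $c\le\min\{1/2,(2C)^{-1/2}\}$, so that $\gamma\le1/(2L)$. Smoothness and the polarization identity give the standard inequality
\[
f(z_{r+1})\le f(z_r)-\frac\gamma2\|\nabla f(z_r)\|^2+\frac\gamma2\|g_r-\nabla f(z_r)\|^2-\frac1{4\gamma}\|z_{r+1}-z_r\|^2 .
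\]
Summing and applying Lemma~\ref{lem:err}, we get
\[
\sum_{r=1}^R\E\|\nabla f(z_r)\|^2\le\frac{2\Delta}\gamma+\cE-\frac{\cM}{2\gamma^2}\lesssim\bar tL\Delta+R\,\cN(\lambda).
\]
Suppose $K>H$. Each $z_r$ occurs at most $H$ times among the $x_k$, and $RH\le2K$. The left side of \eqref{eq:up} is therefore $\lesssim Ph\bar t+\cN(\lambda)$. Since $t_i\le h+2\cN_i(\lambda)/P$, we have $Ph\bar t\le Ph+2\cN(\lambda)$.

If $K\le H$, the left side equals $\|\nabla f(x_0)\|^2\le2L\Delta\le42Ph$. In both cases, the definition of $h$ gives \eqref{eq:up}.
\end{proof}

\subsection{Proof Outline: Lower Bound}
\textbf{Quantizers.} A link with parameter $q$ delivers $(1+q)v$ with probability $1/(1+q)$. Otherwise it delivers $0$, and we call the upload \emph{erased}. This satisfies Assumption~\ref{a3}. The erasure coins are independent and are drawn in advance for all times.

\textbf{Losses.} Take $x_0=0$ and write $x=(x^1,\dots,x^J)\in(\R^D)^J$. The index $j$ now denotes a \emph{stage}. Stage $j$ has a nonempty set $G_j$ of owners, partitioned into \emph{cells}. We always take $G_1=[n]$ with one cell, and we also fix a set $G_{J+1}$.

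Each cell $Z$ of stage $j$ draws an independent vector $\zeta_{j,Z}\sim N(0,I/D)$. Put
\[
M_j=\Big(\sum_Zw(Z)^2\Big)^{-1/2},\qquad
\phi_{ij}=M_j\zeta_{j,Z}\quad(i\in Z),\qquad
u_j=\sum_{i\in G_j}w_i\phi_{ij}\sim N(0,I/D).
\]
We call $\phi_{ij}$ the \emph{share} of client $i$. Note that $M_j\ge1/w(G_j)\ge1$. Let $M=\max_jM_j$.

Let $\rho(z)=z/\sqrt{1+\|z\|^2}$, $y_j=\langle u_j,\rho(x^j)\rangle$ and $y_0=1$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Define
\begin{equation}\label{eq:Fi}
F_i(x)=\frac{\|x\|^2}2-\sum_{j\le J:\ i\in G_j}\Psi(y_{j-1})\Big(\langle\phi_{ij},\rho(x^j)\rangle+\frac2{w(G_j)}\Big).
\end{equation}
Then $F=\sum_iw_iF_i=\frac12\|x\|^2-\sum_{j=1}^J\Psi(y_{j-1})(y_j+2)$.

\textbf{Oracle.} A query of client $i$ \emph{opens} stage $j$ if $i\in G_j$ and $y_{j-1}>1/8$. Unopened stages do not contribute to $\nabla F_i$. The oracle returns $\nabla F_i(x)$, with the share of the highest open stage replaced by a \emph{noisy share} $\phi_{ij}+\varsigma_{ij}\varepsilon_{ijk}$. Here $\varsigma_{ij}\ge0$ is a fixed noise level, the $\varepsilon_{ijk}\sim N(0,I/D)$ are independent, and $k$ is the first unused index.

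Call a realization \emph{regular} if $\|\zeta_{j,Z}\|\le2$ and $3/4\le\|u_j\|^2\le4$ for all $j,Z$. This has probability $1-o(1)$. Here and below, $o(1)$ refers to $D\to\infty$ and is uniform over algorithms.

\begin{lemma}[The hard losses]\label{lem:F}
For a regular realization, every $F_i$ is $O(M)$-smooth, the vectors $\nabla F_i(0)$ coincide, and $F(0)-\inf F\le4J$. The oracle of client $i$ is unbiased with variance $O(\max_j\varsigma_{ij}^2)$. If $y_J\le1/4$, then $\|\nabla F(x)\|\ge1/12$.
\end{lemma}

Append a round $K+1$ in which all clients query $\hat x$. Let $\mathcal R_j$ be the run, with the same random inputs, in which the stages above $j$ are deleted from \eqref{eq:Fi} and from the oracle. Thus $\mathcal R_J$ is the true run. Let $T_{j+1}$ be the first cloud round of $\mathcal R_j$ in which a client of $G_{j+1}$ queries a point with $y_j>1/8$. Set $T_{j+1}=\infty$ if there is none.

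Fix $2\le j\le J$ and an integer $t\ge0$, and count uploads from the first query that defines $T_j$. Let $S_j(t)$ consist of the clients $i\in G_j$ for which both of the following hold:
\begin{itemize}
\item one of the next $t\tau_2$ uploads of $i$ is not erased;
\item one of the next $t$ uploads of its edge server is not erased.
\end{itemize}
Set $S_j(t)=\emptyset$ if $T_j=\infty$. The time of the query is determined without these coins, so
\begin{equation}\label{eq:pi}
\Pr(i\in S_j(t))\le\pi_i:=\min\{1,t/a_i\}\min\{1,t/b_{\ell(i)}\},\qquad
\Pr(\cC^\ell\cap S_j(t)\ne\emptyset)\le\min\{1,t/b_\ell\}.
\end{equation}
A minimum with zero denominator is read as $1$.

For a fixed set $S\subseteq G_j$, let $Y_S$ consist of the first $(t+1)\tau$ noisy shares of stage $j$ of each client in $S$. Then $\E[u_j\mid Y_S]\sim N(0,\chi(S)I/D)$ for a number $\chi(S)\in[0,1]$, and
\begin{equation}\label{eq:chi}
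\chi(S)\le M_j^2\sum_{Z:\,Z\cap S\ne\emptyset}w(Z)^2,\qquad
\chi(S)\le\sum_{i\in S}\frac{(t+1)\tau M_j^2}{\varsigma_{ij}^2}\quad\text{if there is one cell.}
\end{equation}
The first bound follows by revealing the vectors of all cells that meet $S$. For the second, the observations are $M_ju_j$ plus independent noise, so $\chi(S)=\Sigma/(1+\Sigma)$ with $\Sigma$ the stated sum.

Let $\chi_j(t)$ be the maximum of $\chi\big(S_j(t)\cup(\cC^\ell\cap G_j)\big)$ over the edges $\ell$ that meet $G_{j+1}$.

\begin{lemma}[One stage]\label{lem:stage}
For $2\le j\le J$, we have $\Pr\big(\chi_j(t)\le2^{-10}\text{ and }T_{j+1}<T_j+t+1\big)=o(1)$.
\end{lemma}

\begin{lemma}[All stages]\label{lem:all}
Let $0\le t\le K$ be an integer and $J=2\lfloor2K/(t+1)\rfloor+2$. Suppose that $\chi_j(0)\le2^{-10}$ for $2\le j\le J$, and that $\E\chi_j(t)\le2^{-12}$ for even $j$. For large $D$, every hierarchical algorithm has error
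\[
\gtrsim\min\Big\{\frac{P(t+1)}M,\ \min_{i,j:\,\varsigma_{ij}>0}\frac{\sigma_i^2}{\varsigma_{ij}^2}\Big\}
\]
on a rescaled realization that satisfies Assumptions~\ref{a1}--\ref{a4} with $\theta=2$. If all $F_i$ are equal, it satisfies them with $\theta=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We need an elementary inequality. For numbers $z_k\ge0$ and weights $\omega_k\ge\omega>0$ of total at most one,
\begin{equation}\label{eq:weak}
\sum_k\omega_kz_k\le\Big(1+\ln\frac1\omega\Big)\max_z\ z\!\!\sum_{k:\,z_k\ge z}\!\!\omega_k .
\end{equation}
To see this, sort the $z_k$ in decreasing order and let $\Omega_k=\omega_1+\dots+\omega_k$. Then $z_k$ is at most the maximum divided by $\Omega_k$, and $\sum_k\omega_k/\Omega_k\le1+\ln(1/\omega)$. If the $z_k$ are equal, the factor can be replaced by $1$. In each use below, the factor is therefore $O(\lambda)$.

\emph{Part (i).} Split the edges into two groups, each of weight at least $1/3$. If some $p_\ell\ge1/3$, that edge forms one group. Otherwise, add edges to a group until its weight first reaches $1/3$. Call the client sets of the groups $\mathcal A$ and $\mathcal B$. Either group may serve as $\mathcal A$.

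For odd $j\ge3$, let $G_j=\mathcal B$, with one cell. Odd stages have no noise. For even $j$, let $G_j=U$, where $U\subseteq\mathcal A$ is chosen below. For $j\ge2$, no edge meets both $G_j$ and $G_{j+1}$. Hence $\chi_j(t)=\chi(S_j(t))$ and $\chi_j(0)=0$. Also $M\le3M_2$. We apply Lemma~\ref{lem:all} four times.

\emph{(a) Cloud rounds.} Take $U=\mathcal A$, one cell, no noise and $t=0$. The error is $\gtrsim P$.

\emph{(b) Edge links.} For a threshold $b>0$, let $U$ consist of the edges in $\mathcal A$ with $b_\ell\ge b$, and suppose that it is nonempty. Use these edges as cells, with no noise, and take $t=\lfloor2^{-12}b\rfloor\le K$. By \eqref{eq:pi} and \eqref{eq:chi}, $\E\chi_j(t)\le t/b\le2^{-12}$. The error is
\[
\gtrsim Pb\Big(\sum_{\ell:\,\cC^\ell\subseteq U}p_\ell^2\Big)^{1/2}.
\]
Choose as $\mathcal A$ the group that carries at least half of $\sum_\ell p_\ell^2b_\ell^2$. Then \eqref{eq:weak}, with weights $p_\ell^2$ and numbers $b_\ell^2$, gives an error $\gtrsim P(\sum_\ell p_\ell^2b_\ell^2/\lambda)^{1/2}$.

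\emph{(c) Client links.} Let $U=\{i\in\mathcal A:a_i\ge a\}$ for a threshold $a>0$. Use single clients as cells, no noise, and $t=\lfloor2^{-12}a\rfloor$. Again $\E\chi_j(t)\le t/a\le2^{-12}$, so the error is $\gtrsim Pa(\sum_{i\in U}w_i^2)^{1/2}$. As in (b), the best choices of $\mathcal A$ and $a$ give an error $\gtrsim P(\sum_iw_i^2a_i^2/\lambda)^{1/2}$.

\emph{(d) Noise.} For a threshold $z\ge1$, let $U=\{i\in\mathcal A:\cN_i(1)\ge Pz\}$, and suppose that it is nonempty. Put $W=w(U)$ and $t=\lfloor z\rfloor$. We have $t\le K$ because $\cN_i(1)\le L\Delta$. Use one cell, so that $M_2=1/W$. On even stages, set
\[
\varsigma_{ij}^2=\frac{2^{12}(t+1)\tau\pi_i}{w_iW}.
\]
Then \eqref{eq:pi} and \eqref{eq:chi} give $\E\chi_j(t)\le2^{-12}\sum_{i\in U}w_i/W=2^{-12}$.

For $i\in U$, one of the three summands in \eqref{eq:N} for $\cN_i(1)$ is at least $Pt/3$. Therefore
\begin{equation}\label{eq:Vi}
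\frac{V_i}{t\pi_i}\ge\max\Big\{\frac{V_i}t,\ \frac{(a_i+b_{\ell(i)})V_i}{2t^2},\ \frac{a_ib_{\ell(i)}V_i}{t^3}\Big\}\gtrsim Pt .
\end{equation}
It follows that $\sigma_i^2/\varsigma_{ij}^2\gtrsim WV_i/(t\pi_i)\gtrsim PWt$. The error is thus $\gtrsim PWz$. For $z<1$, the same bound follows from (a). Now choose as $\mathcal A$ the group that carries at least half of $\cN(1)$. Then \eqref{eq:weak}, with weights $w_i$ and numbers $\cN_i(1)/P$, gives an error $\gtrsim\cN(1)/\lambda$.

The largest of the four bounds proves \eqref{eq:low}.

\emph{Part (ii).} Let $G_j=[n]$ with one cell for every $j$. Then $F_i=F$ and $M=1$. Take $t=\lfloor\cN(1)/P\rfloor\in[1,K]$. Let $\pi$ be the common value of the $\pi_i$, and set $\varsigma_{ij}^2=2^{12}(t+1)\tau(m+n\pi)$ for all $i,j$. By \eqref{eq:pi} and \eqref{eq:chi}, both $\chi_j(0)$ and $\E\chi_j(t)$ are at most $2^{-12}$. The hypothesis on $\cN(1)$ and \eqref{eq:Vi} give
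\[
\frac{\sigma^2}{\varsigma_{ij}^2}\gtrsim\min\Big\{\frac{\sigma^2}{t\tau m},\frac V{t\pi}\Big\}\gtrsim Pt .
\]
Lemma~\ref{lem:all} now gives an error $\gtrsim Pt\gtrsim\cN(1)$.
\end{proof}

\section{Aggregation Interval Control}\label{sec:int}
We use the latency model of \cite{liu}. A gradient takes time $D_{comp}$, a client upload $D_{de}$, and an edge upload $D_{ec}$, all positive. A deadline $T$ requires $K(\tau D_{comp}+\tau_2D_{de}+D_{ec})\le T$. For Algorithm~\ref{alg}, the intervals can be chosen from these delays alone.

\begin{theorem}
Let $\tau_1^*=\lceil D_{de}/D_{comp}\rceil$ and $\tau_2^*=\lceil D_{ec}/(\tau_1^*D_{comp})\rceil$. Let $K^*$ be the largest number of rounds that meets the deadline with these intervals, and suppose $K^*\ge1$. This choice minimizes the right side of \eqref{eq:up} over all feasible $(K,\tau_1,\tau_2)$, up to a factor of $6$.
\end{theorem}
\begin{proof}
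Every feasible choice satisfies
\[
K\tau\le\frac T{D_{comp}},\qquad K\tau_2\le\frac T{D_{comp}+D_{de}},\qquad K\le\frac T{D_{comp}+D_{de}+D_{ec}}.
\]
Put $\tau^*=\tau_1^*\tau_2^*$. One round of the proposed choice lasts at most $3\tau^*D_{comp}$, so $K^*\ge T/(6\tau^*D_{comp})$. We also have $\tau_1^*D_{comp}\le D_{comp}+D_{de}$ and $\tau^*D_{comp}\le D_{comp}+D_{de}+D_{ec}$. The proposed choice thus attains all three limits within a factor of $6$.

The right side of \eqref{eq:up} depends on $(K,\tau_1,\tau_2)$ only through $P$, $Pb_\ell$, $Pa_i$ and $PV_i$. These are proportional to $1/K$, $1/K$, $1/(K\tau_2)$ and $1/(K\tau)$, respectively. The right side is nondecreasing in each of them, and it grows by at most a factor of $6$ when all are multiplied by $6$.
\end{proof}

\section{Conclusions}
Quantization in hierarchical FL need not affect the leading term of the convergence rate, even with non-IID data. The remaining cost is described by the weighted norm $\Gamma$ of the link loads and by noise terms of orders $K^{-2/3}$ and $K^{-3/4}$. These terms are unavoidable, up to logarithms in general and up to constants in uniform systems.

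The constants have not been optimized, and the algorithm has not been evaluated experimentally. It remains open to remove the logarithms, and to find the complete minimax rate for small $\theta$ or for a system with one dominant edge.

\appendix[Proofs of Key Lemmas]

\noindent\textbf{Lemma~\ref{lem:link}.}
Order all oracle and quantizer calls in time, breaking ties in a fixed way. The errors of the single calls form a martingale difference sequence. Hence one application of $\bar Q$ has relative mean squared error at most $a/N_j$. In the three-step scheme, $v^{(k)}-v$ is the error of $\bar Q$ on the input $v-v^{(k-1)}$. This gives the factor $(a/N_j)^3$.

In both schemes, $\hat v-v$ is the average of the errors of a fixed set of calls. Different messages use disjoint sets of calls, which proves the orthogonality claims.

By \eqref{eq:sched}, $a/N_j\le A2^{-j}/c_j$. Thus $\sum_j\alpha_j\le A\sum_j(1+j)^22^{-j}=12A$. Since $h\ge\Gamma_0\ge a\min_iw_i^2$, we have $1+j_*\le2\Lambda$.

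If $j<j_*$, then $2^{j_*}<2A$. The bound $\alpha_j\le a/N_j$ gives
\[
2^j\alpha_j\le(1+j_*)A,\qquad 4^j\alpha_j\le2A^2\,2^{j-j_*}(1+j_*-j)^2 .
\]
If $j\ge j_*$, we use $A\le2^{j_*}$ and $\alpha_j\le(a/N_j)^3$ to get
\[
2^j\alpha_j\le A\,4^{j_*-j}(1+j-j_*)^6,\qquad 4^j\alpha_j\le A^2\,2^{j_*-j}(1+j-j_*)^6 .
\]
The last three bounds in \eqref{eq:alpha} follow. \hfill$\square$

\medskip\noindent\textbf{Lemma~\ref{lem:avg}.}
By Jensen's inequality, $\|(\sA_jv)_r\|^2\le2^{-j}\sum_{u\in I_j(r)}\|v_u\|^2$. Each $u$ lies in $I_j(r)$ for $2^j$ values of $r$, all larger than $u$. Summing over $r$ proves the first bound.

Since $I_j(r)\subseteq(r-4\cdot2^j,r]$, we have
\[
\|(\sA_jv)_r-v_r\|\le\sum_{k=0}^{4\cdot2^j-1}\|(\partial v)_{r-k}\|.
\]
The triangle inequality for $\|\cdot\|_R$ proves the second bound. Applying both bounds at levels $j$ and $j+1$ gives the claim on $\sD_j$. \hfill$\square$

\medskip\noindent\textbf{Lemma~\ref{lem:err}.}
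For $r\ge1$, put
\[
\varphi_{i,r}=\nabla f_i(z_r),\quad
\xi_{i,r}=v_{i,r}-\varphi_{i,r},\quad
\mu_{i,r}=\varphi_{i,r}-\nabla f(z_r),\quad
\nu_r=\nabla f(z_r)-g_{r-1}.
\]
Then $\tilde v_i=\mu_i+\nu+\xi_i$. Let $e_r$ be the total transmission error in $\sum_j\hat d_{j,r}$. By \eqref{eq:tele},
\begin{equation}\label{eq:split}
g-\nabla f(z)=\sum_iw_i(\sA_{j_i}\varphi_i-\varphi_i)+\sum_iw_i\sA_{j_i}\xi_i+e .
\end{equation}

\emph{Step 1: delay.} Write $\varphi_i$ as the sequence that equals $\nabla f_i(x_0)$ for all $r\ge1$, plus a remainder. Assumption~\ref{a4} gives $\|\nabla f_i(x_0)\|\le3\sqrt{2L\Delta}$. The first sequence agrees with its image under $\sA_j$ for $r\ge3\cdot2^j$. The increments of the remainder have $\|\cdot\|_R$-norm at most $L\sqrt\cM$. By Lemma~\ref{lem:avg},
\[
\|\sA_j\varphi_i-\varphi_i\|_R\lesssim\sqrt{2^jL\Delta}+2^jL\sqrt\cM .
\]
Since $\sum_iw_i2^{j_i/2}\le\sqrt{\bar t}$, the first term of \eqref{eq:split} has squared norm $\lesssim\bar tL\Delta+\bar t^{\,2}L^2\cM$.

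\emph{Step 2: the two hops.} Write $\alpha_{ij}$ and $\beta_{\ell j}$ for the coefficients of Lemma~\ref{lem:link} on the links of client $i$ and edge $\ell$. Suppose that the clients send level-$j$ messages $d_i$, and that these arrive as $\hat d_i$. All the $d_i$ are fixed before their transmission starts. The message of edge $\ell$ therefore satisfies
\[
\E\Big\|\sum_{i\in\cC^\ell}w_i\hat d_i\Big\|^2\le\E\Big\|\sum_{i\in\cC^\ell}w_id_i\Big\|^2+\sum_{i\in\cC^\ell}w_i^2\alpha_{ij}\E\|d_i\|^2 .
\]
For each fixed $r$, the errors that make up $e_r$ belong to distinct messages and are orthogonal. Summing over $r$ gives $\|e\|_R^2\le\mathcal Q(\tilde v)$, where, for a family of sequences $\psi=(\psi_i)$,
\[
\mathcal Q(\psi)=\sum_j\bigg[\sum_{i:\,j_i\le j}w_i^2\alpha_{ij}(1+\beta_{\ell(i)j})\|\sD_j\psi_i\|_R^2
+\sum_\ell\beta_{\ell j}\Big\|\sum_{i\in\cC^\ell:\,j_i\le j}w_i\sD_j\psi_i\Big\|_R^2\bigg].
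\]
This is a nonnegative quadratic form, so $\mathcal Q(\tilde v)\le3(\mathcal Q(\mu)+\mathcal Q(\nu)+\mathcal Q(\xi))$.

\emph{Step 3: the offset and the common part.} Put $\omega_j=\sum_iw_i^2\alpha_{ij}(1+\beta_{\ell(i)j})+\sum_\ell p_\ell^2\beta_{\ell j}$. The triangle inequality gives $\mathcal Q(\psi)\le\sum_j\omega_j\max_i\|\sD_j\psi_i\|_R^2$. By \eqref{eq:alpha} and $h\ge2000\Gamma_0$,
\[
\sum_j\omega_j\le\frac{12\Gamma_0}h+\frac{144\Gamma_\times^2}{h^2}\le\frac1{144},\qquad
\sum_j4^j\omega_j\lesssim\frac{\Gamma^2+\Lambda^3\Gamma_\times^2}{h^2}.
\]
The second bound uses $\sum_j4^j\alpha_{ij}\beta_{\ell j}\le(\sup_j2^j\alpha_{ij})\sum_j2^j\beta_{\ell j}$.

Assumption~\ref{a4} gives $\|\partial\mu_i\|_R^2\le\theta^2(2L\Delta+L^2\cM)$. With Lemma~\ref{lem:avg} and $h\ge\theta(\Gamma+\Lambda^{3/2}\Gamma_\times)$, we obtain
\[
\mathcal Q(\mu)\lesssim L\Delta+L^2\cM .
\]
Next, $\nu_1=\nabla f(x_0)$, and for $r\ge2$,
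\[
\nu_r=[\nabla f(z_r)-\nabla f(z_{r-1})]+[\nabla f(z_{r-1})-g_{r-1}].
\]
Hence $\|\nu\|_R^2\le2(L\Delta+L^2\cM+\cE)$, and Lemma~\ref{lem:avg} gives
\[
\mathcal Q(\nu)\le\tfrac1{18}(L\Delta+L^2\cM+\cE).
\]

\emph{Step 4: noise.} The $\xi_{i,r}$ are orthogonal over all pairs $(i,r)$, and $\E\|\xi_{i,r}\|^2\le\sigma_i^2/(h\tau)$. For $j\ge j_i$, both $\|\sA_j\xi_i\|_R^2$ and $\|\sD_j\xi_i\|_R^2$ are therefore $\lesssim R\sigma_i^2/(t_i\tau)$. They vanish if $t_i\ge K$, because then $R\le2^{j_i}$.

We also have
\[
\sum_{j\ge j_i}\alpha_{ij}\lesssim\frac{\lambda a_i}{t_i},\qquad
\sum_{j\ge j_i}\beta_{\ell(i)j}\lesssim\frac{\lambda b_{\ell(i)}}{t_i}.
\]
In a uniform system all $j_i=0$, and this is the first bound of \eqref{eq:alpha}. Otherwise it follows from the third. Orthogonality across clients now yields
\[
\Big\|\sum_iw_i\sA_{j_i}\xi_i\Big\|_R^2+\mathcal Q(\xi)\lesssim
R\sum_{i:\,t_i<K}w_i\Big[\frac{V_i}{t_i}+\frac{\lambda(a_i+b_{\ell(i)})V_i}{t_i^2}+\frac{\lambda^2a_ib_{\ell(i)}V_i}{t_i^3}\Big].
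\]
If $t_i<K$, then $\cN_i(\lambda)\le Pt_i<L\Delta$. So $\cN_i(\lambda)$ equals the sum of the three summands in \eqref{eq:N}, and $Pt_i$ is at least each of them. Each term in the bracket is then at most the corresponding summand. The right side is thus at most $R\,\cN(\lambda)$.

\emph{Step 5: conclusion.} We bound $\cE$ by three times the sum of the squared norms in \eqref{eq:split}. Steps 1--4 give
\[
\cE\le\tfrac9{18}\cE+O\big(\bar tL\Delta+\bar t^{\,2}L^2\cM+R\,\cN(\lambda)\big),
\]
where we used $\bar t\ge1$. Rearranging proves the lemma. \hfill$\square$

\medskip\noindent\textbf{Lemma~\ref{lem:F}.}
The maps $\rho$ and $\Psi$, and their first two derivatives, are bounded independently of $D$. We have $\|u_j\|\le2$, $\|\phi_{ij}\|\le2M$ and $1/w(G_j)\le M$. Each summand of \eqref{eq:Fi} therefore has a Hessian of norm $O(M)$. Summands of equal parity act on disjoint blocks, so $F_i$ is $O(M)$-smooth.

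At $x=0$ only stage $1$ is open, and it is common to all clients. Also $F(0)\le0$ and $F\ge-4J$. The oracle's answer is affine in the replaced share, and the linear part has norm $O(1)$. This gives unbiasedness and the variance bound.

Suppose $y_J\le1/4$, and let $j\ge1$ be the first index with $y:=y_j\le1/4$. Then $\Psi(y_{j-1})=1$. Write $u=u_j$, $\rho=\rho(x^j)$ and $r=\sqrt{1+\|x^j\|^2}$. The Jacobian of the radial map is $(I-\rho\rho^\top)/r$, so
\[
\nabla_{x^j}F=r\rho-\frac\beta r(u-y\rho),\qquad \beta=1+\Psi'(y)(y_{j+1}+2)\ge1,
\]
with $\beta=1$ if $j=J$. Since $\|\rho\|^2=1-r^{-2}$, we have $\|u\|^2-y^2\ge\|u\|^2r^{-2}\ge\frac34r^{-2}$. Hence
\[
\langle\nabla_{x^j}F,\rho-u\rangle
=r(1-r^{-2}-y)+\frac\beta r\big(\|u\|^2-y^2-yr^{-2}\big)
\ge\frac{3r}4-\frac1r+\frac1{2r^3}.
\]
The last expression increases on $r\ge1$ and equals $1/4$ at $r=1$. As $\|\rho-u\|\le3$, we get $\|\nabla F\|\ge1/12$. \hfill$\square$

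\medskip\noindent\textbf{Lemma~\ref{lem:stage}.}
Condition on the algorithm's randomness, on all erasure coins, and on all Gaussian vectors of the stages below $j$. This fixes $\mathcal R_{j-1}$, $T_j$ and $S_j(t)$, and leaves the distribution of stage $j$ unchanged. Fix an edge $\ell$ that meets $G_{j+1}$, and put $S=S_j(t)\cup(\cC^\ell\cap G_j)$.

We claim that in $\mathcal R_j$, all queries of the clients in $\cC^\ell$ up to round $T_j+t$ are functions of $Y_S$. If $T_j=\infty$, then $\mathcal R_j=\mathcal R_{j-1}$ and these queries are fixed.

Otherwise, the two runs agree until the start of the edge round in which stage $j$ is first opened. In $\mathcal R_j$ there is no stage $j+1$, so the oracle depends on stage $j$ only through noisy shares. Let $X$ contain the following nodes:
\begin{itemize}
\item the cloud;
\item the edge servers with a non-erased upload among their next $t$;
\item the clients of those servers with a non-erased upload among their next $t\tau_2$.
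\end{itemize}
The parent of each node of $X$ other than the cloud lies in $X$. From the opening until the end of round $T_j+t-1$, every upload into $X$ from outside is erased. The owners of stage $j$ in $X$ are exactly $S_j(t)$, and each makes at most $t\tau$ queries in this period.

By induction on time, the states of the nodes in $X$ during this period are functions of $Y_{S_j(t)}$. So are the broadcasts of the cloud. Up to the last query of round $T_j+t$, edge $\ell$ and its clients receive from outside only these broadcasts and their own oracle answers. This proves the claim.

Now suppose $\chi(S)\le2^{-10}$, and put $\hat u=\E[u_j\mid Y_S]$. With probability $1-o(1)$, we have $\|\hat u\|\le2\sqrt{\chi(S)}\le1/16$. The vector $u_j-\hat u$ is centered Gaussian, is independent of $Y_S$, and has covariance at most $I/D$. For each query $x$ in the claim,
\[
\Pr\big(\langle u_j-\hat u,\rho(x^j)\rangle>1/16\big)\le e^{-D/512}.
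\]
Take a union bound over at most $s$ edges and $n(K+1)\tau$ queries. With probability $1-o(1)$, all these queries have $y_j\le1/8$, and hence $T_{j+1}\ge T_j+t+1$. \hfill$\square$

\medskip\noindent\textbf{Lemma~\ref{lem:all}.}
Call an even stage \emph{slow} if $\chi_j(t)\le2^{-10}$. By Markov's inequality, each even stage is slow with probability at least $3/4$. By Markov's inequality again, at least $J/4$ stages are slow with probability at least $1/2$.

Apply Lemma~\ref{lem:stage} with $t$ and with $0$. With probability $1-o(1)$, the sequence $T_2,\dots,T_{J+1}$ is nondecreasing and $T_{j+1}\ge T_j+t+1$ for every slow stage. Since $T_2\ge1$ and $J(t+1)/4>K$, we get $T_{J+1}>K+1$ with probability at least $1/2-o(1)$. On this event, $y_J\le1/8$ at $\hat x$.

For large $D$, Lemma~\ref{lem:F} therefore shows that, with probability at least $1/4$, the realization is regular and $\|\nabla F(\hat x)\|\ge1/12$. Some fixed regular realization thus has $\E\|\nabla F(\hat x)\|^2\ge1/576$.

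It remains to rescale. Let $C_1$ be a universal constant for the smoothness and variance bounds in Lemma~\ref{lem:F}. Put
\[
L'=\frac L{C_1M},\qquad
\epsilon=\min\Big\{\frac{L'\Delta}{4J},\ \min_{i,j:\,\varsigma_{ij}>0}\frac{\sigma_i^2}{C_1\varsigma_{ij}^2}\Big\}.
\]
If $\epsilon=0$, there is nothing to prove. Otherwise set $f_i(x)=(\epsilon/L')F_i(L'x/\sqrt\epsilon)$, and scale the oracle in the same way. The $f_i$ are $L$-smooth and have equal gradients at $0$. The gap is at most $4J\epsilon/L'\le\Delta$, and the variances are at most $\sigma_i^2$.

The scaling is deterministic, so an algorithm for the $f_i$ is also an algorithm for the $F_i$. Its error on some regular realization is therefore at least $\epsilon/576$. Finally, $t\le K$ gives $J\le8K/(t+1)$, so $L'\Delta/(4J)\gtrsim P(t+1)/M$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{liu} L. Liu, J. Zhang, S. Song, and K. B. Letaief, ``Hierarchical federated learning with quantization: Convergence analysis and system design,'' \emph{IEEE Trans. Wireless Commun.}, 2023; arXiv:2103.14272.
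\bibitem{multi} S. M. Azimi-Abarghouyi and C. Fischione, ``A generalized hierarchical federated learning framework with theoretical guarantees,'' arXiv:2505.08145, 2025.
\bibitem{qhet} S. M. Azimi-Abarghouyi and V. Fodor, ``A hierarchical federated learning approach for the Internet of Things,'' arXiv:2403.01540, 2024.
\bibitem{mtgc} W. Fang, D.-J. Han, E. Chen, S. Wang, and C. G. Brinton, ``Hierarchical federated learning with multi-timescale gradient correction,'' in \emph{Proc. NeurIPS}, 2024; arXiv:2409.18448.
\bibitem{neo} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' in \emph{Proc. NeurIPS}, 2022; arXiv:2206.03665.
\bibitem{marina} E. Gorbunov, K. Burlachenko, Z. Li, and P. Richt\'arik, ``MARINA: Faster non-convex distributed learning with compression,'' in \emph{Proc. ICML}, 2021.
\bibitem{dasha} A. Tyurin and P. Richt\'arik, ``DASHA: Distributed nonconvex optimization with communication compression and optimal oracle complexity,'' in \emph{Proc. ICLR}, 2023.
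\bibitem{scallion} X. Huang, P. Li, and X. Li, ``Stochastic controlled averaging for federated learning with communication compression,'' in \emph{Proc. ICLR}, 2024.
\bibitem{begunov} G. Begunov and A. Tyurin, ``Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits,'' arXiv:2605.07795, 2026.
\bibitem{double} ``Do compress, feel uncompressed: Aggressive communication compression via double momentum,'' arXiv:2612.32490, 2026.
\bibitem{shadow} A. Tyurin, M. Pozzi, I. Ilin, and P. Richt\'arik, ``Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity,'' arXiv:2402.04785, 2024.
\bibitem{snvrg} D. Zhou, P. Xu, and Q. Gu, ``Stochastic nested variance reduction for nonconvex optimization,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, pp. 71--120, 2020.
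\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol. 199, pp. 165--214, 2023.
\bibitem{shamir} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045, 2026.
\end{thebibliography}
\end{document}
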